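\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\new}{\mathrm{new}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\grad}{grad}
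\DeclareMathOperator{\Hess}{Hess}

\title{Condition numbers under a preconditioned metric:\\
a short proof for every regularization parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Peng, and Yuan designed a preconditioned metric for canonical correlation
analysis and the truncated singular value decomposition. They computed the
condition number of the Riemannian Hessian at the minimizer, and proved that it is
at most the one under the standard metric if a regularization parameter $\delta$
is small enough. We give a short, self-contained proof of these results.
Specifically, one sum-of-squares identity for the cost function yields both
condition numbers, and one secant of the convex function $\sqrt{y^2+\delta}$
compares them. The proof needs no Hessian operator, no Lyapunov equation, and no
perturbation argument. Additionally, it establishes the comparison for every
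$\delta>0$ and identifies the case of equality.
\end{abstract}

\noindent\textbf{Key words.} Riemannian optimization; preconditioned metric;
condition number; canonical correlation analysis; singular value decomposition

\smallskip
\noindent\textbf{MSC codes.} 65F35; 65K05; 53B21; 90C30

\section{Introduction}
We study the conditioning of the trace problem
\begin{equation}\label{eq:problem}
  \min_{(\bU,\bV)\in\M}\ f(\bU,\bV):=-\tr(\bU^\T\Sigma_{xy}\bV\bN),
\end{equation}
whose search space is a product of two generalized Stiefel manifolds,
\[
  \M:=\{\bU\in\mathbb{R}^{d_x\times m}:\bU^\T\Sigma_{xx}\bU=\bI_m\}\times
      \{\bV\in\mathbb{R}^{d_y\times m}:\bV^\T\Sigma_{yy}\bV=\bI_m\}.
\]
Here $\Sigma_{xx}$ and $\Sigma_{yy}$ are symmetric positive definite,
$\Sigma_{xy}\in\mathbb{R}^{d_x\times d_y}$, $1\le m<\min\{d_x,d_y\}$, and
$\bN=\diag(\mu_1,\dots,\mu_m)$ with $\mu_1>\dots>\mu_m>0$. Canonical correlation
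analysis (CCA) and the truncated singular value decomposition (SVD) both take this
form. Fix a full SVD
$\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}=\bP\bS\bQ^\T$ and assume, as
in~\cite{GPY}, that the singular values satisfy
\[
  \sigma_1>\sigma_2>\dots>\sigma_{m+1}\ge\dots\ge\sigma_{\min\{d_x,d_y\}}\ge0 .
\]
The first $m$ columns of $\Sigma_{xx}^{-1/2}\bP$ and of $\Sigma_{yy}^{-1/2}\bQ$
form a minimizer $x^*=(\bU^*,\bV^*)$.

\paragraph{Related works and motivation}
The local rate of Riemannian gradient descent is controlled by the condition
number of the Riemannian Hessian at $x^*$, which depends on the metric;
see~\cite{AMS,Boumal}. Mishra and Sepulchre~\cite{MS} developed the choice of a
metric into a preconditioning technique. For~\eqref{eq:problem}, Sato and
Iwai~\cite{SI} treated the SVD under the Euclidean metric, and Shustin and
Avron~\cite{SA23,SA24} analyzed CCA under the left preconditioned metric
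\begin{equation}\label{eq:left}
  g(\xi,\eta):=\langle\xi_1,\Sigma_{xx}\eta_1\rangle
              +\langle\xi_2,\Sigma_{yy}\eta_2\rangle ,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Subsequently,
Gao, Peng, and Yuan~\cite{GPY} added right preconditioners,
\begin{equation}\label{eq:new}
  g_{\new}(\xi,\eta):=\langle\xi_1,\Sigma_{xx}\eta_1\bM_1\rangle
                     +\langle\xi_2,\Sigma_{yy}\eta_2\bM_2\rangle ,
\end{equation}
where, with $\sym(\bA):=(\bA+\bA^\T)/2$ and a parameter $\delta>0$,
\[
  \bM_1:=\big(\sym(\bU^\T\Sigma_{xy}\bV\bN)^2+\delta\bI_m\big)^{1/2},\qquad
  \bM_2:=\big(\sym(\bV^\T\Sigma_{xy}^\T\bU\bN)^2+\delta\bI_m\big)^{1/2}.
\]
Denote the two condition numbers at $x^*$ by $\kappa_g$ and $\kappa_\new$. The
main theoretical result of~\cite{GPY}, contained in its Propositions~4.1, 4.3, 4.5,
and~5.1, gives closed formulas for both numbers and shows that
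$\kappa_\new\le\kappa_g$.

The only proof of this inequality known to us is the one in~\cite{GPY}. It locates
the index pairs that carry the extreme eigenvalues at $\delta=0$, follows them by
continuity, and resolves ties by differentiating in $\delta$. Hence it applies
when $\delta$ is below an unspecified threshold. This raises a question:
\begin{center}
\emph{Can the two condition numbers be compared directly, without perturbing from
$\delta=0$?}
\end{center}
The example below shows that the inequality can persist after the extremal pairs
have moved.

\begin{example}\label{ex}
Let $\Sigma_{xx}=\Sigma_{yy}=\bI_4$, $\Sigma_{xy}=\diag(5,4,3,1)$, and
$\bN=\diag(7,4,3)$, so that $\kappa_g=99$. For small $\delta$, both extreme
eigenvalues under $g_\new$ belong to the pair $(2,3)$, and $\kappa_\new=49$. For
$\delta=144$, the largest one belongs to the pair $(1,2)$, and
$\kappa_\new=1155/19\approx60.8$. Appendix~\ref{app:example} lists the numbers.
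\end{example}

\paragraph{Contributions}
We prove both formulas of~\cite{GPY} and the inequality
\[
  \kappa_\new\le\kappa_g\qquad\text{for every }\delta>0 ;
\]
see Theorem~\ref{thm:main} for CCA and Corollary~\ref{cor:svd} for the SVD. The
proof has two steps. First, we write $f-f(x^*)$ as a linear combination of squares
that vanish at $x^*$, from which the extreme eigenvalues under both metrics are
read off. Second, we replace $\sqrt{y^2+\delta}$ by a secant. This keeps the
smallest eigenvalue, cannot decrease the largest, and turns the comparison into a
system of linear inequalities. In particular, the largest eigenvalue under
$g_\new$ never has to be located. Table~\ref{tab:compare} sets the two proofs side
by side.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.19\textwidth}p{0.43\textwidth}p{0.30\textwidth}@{}}
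\toprule
Task & In~\cite{GPY} & In this work\\
\midrule
Hessian & projections, gradients, Lyapunov equations, and their derivatives
        & one identity for $f$\\
Extreme eigenvalues & two estimates and their equality cases
        & a weighted mean\\
Comparison & ordering lemma at $\delta=0$, continuity, derivatives to resolve ties
        & one secant\\
Range of $\delta$ & sufficiently small & all $\delta>0$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work, although we prove all that we need.
Decoupling the second variation of $f$ by pairs of singular vectors is familiar
from gradient flows for the SVD~\cite{Smith,HM}. More recently, Peng and
Gao~\cite{PG} diagonalized the second differential and the metric in a common
basis for quadratic trace costs. The role of adjacent index pairs and the
identity~\eqref{eq:sum} appear in~\cite[Lemma~4.4]{GPY} and its proof. Step~1 in
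subsection~\ref{subsec:improved} is an elementary instance of two known facts:
block-Jacobi scaling is optimal for two blocks~\cite{FS,ELS}, and the condition
number is quasiconvex in the preconditioner (see, e.g.,~\cite{QGHYZ}). To our
knowledge, the secant argument, the proof for all $\delta>0$, and the equality
criterion are new.

\paragraph{Organization}
Section~\ref{sec:prelim} recalls the Rayleigh quotient at a critical point and its
relation to local convergence. The main theorem is stated and proved in
section~\ref{sec:cca}, and specialized to the SVD in section~\ref{sec:svd}.
Section~\ref{sec:conclusion} concludes.

\section{Condition numbers and local convergence}\label{sec:prelim}
In this section, $f$ is any smooth function on a Riemannian manifold $(\M,g)$, and
$x^*$ is a critical point. Let $x(\tau)$ be a smooth curve with $x(0)=x^*$ and
$\dot x(0)=\eta\ne0$. Differentiating $(f\circ x)'=g(\grad f,\dot x)$ and using
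$\grad f(x^*)=0$, we find that the Rayleigh quotient of the Hessian is
\begin{equation}\label{eq:rayleigh}
  q(\eta):=\frac{g(\eta,\Hess_g f(x^*)[\eta])}{g(\eta,\eta)}
  =\frac{(f\circ x)''(0)}{g(\eta,\eta)} .
\end{equation}
Thus the metric enters only through the denominator, and only through its value at
$x^*$; cf.~\cite[\S5.5]{AMS}. The extreme eigenvalues $\lambda_{\max}$ and
$\lambda_{\min}$ of the Hessian are the extreme values of $q$, and the condition
number is $\kappa:=\lambda_{\max}/\lambda_{\min}$, with $\kappa:=\infty$ if
$\lambda_{\min}=0$.

The interest of $\kappa$ lies in the following rate, which
\cite[Theorem~2.5]{GPY} adapts from~\cite[Theorem~4.5.6]{AMS}. It is not used in
the proof of the main theorem, and we include it for completeness. Given a
retraction $\mathrm{R}$ and constants $s_0>0$ and $a,\rho\in(0,1)$, Riemannian
gradient descent with Armijo backtracking moves from $x$ to
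$x_+=\mathrm{R}_x(-s\grad f(x))$, where $s$ is the first of
$s_0,\rho s_0,\rho^2s_0,\dots$ for which $f(x)-f(x_+)\ge as\|\grad f(x)\|^2$.

\begin{theorem}\label{thm:rate}
If the iterates $x^{(t)}$ converge to a local minimizer $x^*$, then for all
large~$t$,
\[
  f(x^{(t+1)})-f(x^*)\le
  \Big(1-\min\Big\{2as_0\lambda_{\min},\frac{4a(1-a)\rho}{\kappa}\Big\}\Big)
  \big(f(x^{(t)})-f(x^*)\big).
\]
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:rate}.
\end{proof}

\section{Application to canonical correlation analysis}\label{sec:cca}
In this section, we return to problem~\eqref{eq:problem} and prove the main
theorem. We set $\mu_j:=0$ for $j>m$, and omit maxima and minima over empty sets.

\begin{theorem}\label{thm:main}
Let $\delta>0$ be arbitrary, and let $w_i:=\sqrt{\mu_i^2\sigma_i^2+\delta}$ for
$i\le m$. The condition numbers at $x^*$ under the metrics~\eqref{eq:left}
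and~\eqref{eq:new} are
\begin{align}
  \kappa_g&=
  \frac{\max\{\frac12(\mu_1+\mu_2)(\sigma_1+\sigma_2),\
              \mu_1(\sigma_1+\sigma_{m+1})\}}
       {\min\{\min\limits_{i<j\le m}\frac12(\mu_i-\mu_j)(\sigma_i-\sigma_j),\
              \mu_m(\sigma_m-\sigma_{m+1})\}},\label{eq:kg}\\[1ex]
  \kappa_\new&=
  \frac{\max\Big\{\max\limits_{i<j\le m}
          \frac{(\mu_i+\mu_j)(\sigma_i+\sigma_j)}{w_i+w_j},\
          \max\limits_{i\le m}\frac{\mu_i(\sigma_i+\sigma_{m+1})}{w_i}\Big\}}
       {\min\Big\{\min\limits_{i<j\le m}
          \frac{(\mu_i-\mu_j)(\sigma_i-\sigma_j)}{w_i+w_j},\
          \min\limits_{i\le m}\frac{\mu_i(\sigma_i-\sigma_{m+1})}{w_i}\Big\}}.
  \label{eq:knew}
\end{align}
Moreover, $\kappa_\new\le\kappa_g$.
\end{theorem}

\subsection{Condition numbers under the two preconditioners}
Since $(\bU^*)^\T\Sigma_{xy}\bV^*=\diag(\sigma_1,\dots,\sigma_m)$, we have
$\bM_1=\bM_2=\diag(w_1,\dots,w_m)$ at $x^*$. At this point, both metrics therefore
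have the form
\begin{equation}\label{eq:weighted}
  \langle\xi_1,\Sigma_{xx}\eta_1\bW\rangle+\langle\xi_2,\Sigma_{yy}\eta_2\bW\rangle,
  \qquad \bW=\diag(\omega_1,\dots,\omega_m),\quad \omega_i>0,
\end{equation}
with $\omega_i=1$ for $g$ and $\omega_i=w_i$ for $g_\new$. We treat all such
weights at once. Put $\omega_j:=0$ for $j>m$, and
\[
  p_{ij}^+:=(\mu_i+\mu_j)(\sigma_i+\sigma_j),\qquad
  p_{ij}^-:=(\mu_i-\mu_j)(\sigma_i-\sigma_j).
\]

\begin{proposition}\label{prop:spectrum}
The point $x^*$ is critical. Under any metric that equals~\eqref{eq:weighted}
at~$x^*$, the extreme eigenvalues of the Hessian at $x^*$ are
\[
  \lambda_{\max}=\max_{i<j\le m+1}\frac{p_{ij}^+}{\omega_i+\omega_j},\qquad
  \lambda_{\min}=\min_{i<j\le m+1}\frac{p_{ij}^-}{\omega_i+\omega_j}>0 .
\]
\end{proposition}

\begin{proof}
The matrices $X:=\bP^\T\Sigma_{xx}^{1/2}\bU$ and $Y:=\bQ^\T\Sigma_{yy}^{1/2}\bV$
have orthonormal columns. Append zero rows so that both have $d:=\max\{d_x,d_y\}$
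rows, and set $\sigma_j:=0$ for $j>\min\{d_x,d_y\}$. In all sums below,
$1\le i\le m$ and $1\le j\le d$. Then $f=-\sum_{i,j}\mu_i\sigma_jX_{ji}Y_{ji}$.
The entries of $Z^\pm:=(X\mp Y)/\sqrt2$ satisfy
\[
  (Z^+_{ji})^2+(Z^-_{ji})^2=X_{ji}^2+Y_{ji}^2,\qquad
  (Z^+_{ji})^2-(Z^-_{ji})^2=-2X_{ji}Y_{ji}.
\]
As the columns of $X$ and $Y$ are unit vectors, we obtain on all of $\M$ the
identity
\begin{equation}\label{eq:squares}
  f+\sum_i\mu_i\sigma_i
  =\frac12\sum_\pm\sum_{i,j}\mu_i(\sigma_i\pm\sigma_j)(Z^\pm_{ji})^2 .
\end{equation}
At $x^*$ we have $X=Y=[\bI_m\ 0]^\T$. The only nonzero entries of $Z^\pm$ are then
the $Z^-_{ii}$, and their coefficients in~\eqref{eq:squares} are zero. Hence $x^*$
is critical, and differentiating~\eqref{eq:squares} twice along a curve
through~$x^*$ turns~\eqref{eq:rayleigh} into
\[
  q(\eta)=\frac{\sum_\pm\sum_{i,j}\mu_i(\sigma_i\pm\sigma_j)(\dot Z^\pm_{ji})^2}
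               {\sum_\pm\sum_{i,j}\omega_i(\dot Z^\pm_{ji})^2}.
\]

A pair $(\dot X,\dot Y)$ is tangent at $x^*$ exactly when the top $m\times m$
blocks are skew-symmetric and the appended rows vanish. So the terms with $j=i$
drop out, and the terms $(i,j)$ and $(j,i)$ merge for $i<j\le m$. Since
$\mu_i(\sigma_i\pm\sigma_j)+\mu_j(\sigma_j\pm\sigma_i)=p_{ij}^\pm$, and
$\mu_j=\omega_j=0$ for $j>m$, this gives
\[
  q(\eta)=\frac{\sum_\pm\sum_{i<j}p_{ij}^\pm(\dot Z^\pm_{ji})^2}
               {\sum_\pm\sum_{i<j}(\omega_i+\omega_j)(\dot Z^\pm_{ji})^2},
\]
a weighted mean of the ratios $p_{ij}^\pm/(\omega_i+\omega_j)$. Each ratio with
$j\le m+1$ is attained: row $j$ is not an appended row, so $\dot Z^\pm_{ji}$ can be
the only nonzero variable in these sums. A ratio with $j>m+1$ equals
$\mu_i(\sigma_i\pm\sigma_j)/\omega_i$, and lies between the two ratios of the pair
$(i,m+1)$ because $0\le\sigma_j\le\sigma_{m+1}$. Finally, $0<p_{ij}^-\le p_{ij}^+$
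for $i<j\le m+1$.
\end{proof}

The choice $\omega_i=w_i$ gives~\eqref{eq:knew}. The choice $\omega_i=1$
gives~\eqref{eq:kg}, since $\mu_i$ and $\sigma_i$ decrease with~$i$.

\subsection{Improved condition number}\label{subsec:improved}
It remains to compare the two numbers. Let $\varphi(y):=\sqrt{y^2+\delta}$, and
consider the vectors $e,h,w\in\mathbb{R}^{m+1}$ with
\[
  e_i=1,\quad h_i=\mu_i\sigma_i,\quad w_i=\varphi(h_i)\quad\text{for }i\le m,
  \qquad e_{m+1}=h_{m+1}=w_{m+1}=0 .
\]
Note that $h_1>\dots>h_{m+1}$ and
\begin{equation}\label{eq:sum}
  p_{ij}^++p_{ij}^-=2(h_i+h_j).
\end{equation}

\begin{proof}[Proof of $\kappa_\new\le\kappa_g$]
\emph{Step 1: linear inequalities.}
Let $L$ and $\ell$ be the largest and smallest eigenvalues under $g$, and let
$c:=(L+\ell)/2$. By Proposition~\ref{prop:spectrum}, the vector $z=e$ satisfies
\begin{equation}\label{eq:system}
  \frac{p_{ij}^+}{L}\le z_i+z_j\le\frac{p_{ij}^-}{\ell}
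  \qquad\text{for all }i<j\le m+1 .
\end{equation}
So does $z=h/c$. Indeed, in this case $z_i+z_j=(p_{ij}^++p_{ij}^-)/(L+\ell)$
by~\eqref{eq:sum}, which is a weighted mean of the two bounds. Therefore every
convex combination of $e$ and $h/c$ satisfies~\eqref{eq:system}.

\emph{Step 2: the secant.}
For fixed $i$ and growing $j>i$, the number $p_{ij}^-$ increases while $w_i+w_j$
decreases. Hence the minimum of $p_{ij}^-/(w_i+w_j)$ is attained at an adjacent
pair $(k,k+1)$. Let $\alpha y+\beta$ be the affine function that agrees with
$\varphi$ at $h_{k+1}$ and $h_k$. Since $0<\varphi'(y)<1$ and $\varphi(y)>y$ for
$y>0$, we have $0<\alpha<1$ and $\beta=\varphi(h_k)-\alpha h_k>0$. The convex
function $\varphi$ lies on or above this secant outside the interval
$(h_{k+1},h_k)$, and no $h_i$ lies in that interval. Thus
\[
  w_i\ge\alpha h_i+\beta e_i\quad\text{for all }i\le m+1,
  \qquad\text{with equality for }i=k,\,k+1 ,
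\]
where for $i=m+1$ both sides are zero.

Now write $\alpha h+\beta e=\gamma z$ with $\gamma:=\alpha c+\beta$. Then $z$ is a
convex combination of $h/c$ and $e$, so it satisfies~\eqref{eq:system}. By
Proposition~\ref{prop:spectrum}, the extreme eigenvalues under $g_\new$ obey
\begin{equation}\label{eq:final}
  \lambda_{\max}\le\max_{i<j\le m+1}\frac{p_{ij}^+}{\gamma(z_i+z_j)}
  \le\frac{L}{\gamma},\qquad
  \lambda_{\min}=\frac{p_{k,k+1}^-}{\gamma(z_k+z_{k+1})}\ge\frac{\ell}{\gamma}.
\end{equation}
Consequently $\kappa_\new\le L/\ell=\kappa_g$, and Theorem~\ref{thm:main} is
proved.
\end{proof}

The same argument tells us when the improvement is strict.

\begin{remark}\label{rem:equality}
For each $\delta>0$, we have $\kappa_\new=\kappa_g$ if and only if
$\kappa_g=p_{12}^+/p_{12}^-$. This condition always holds for $m=1$. It is
sufficient because $\kappa_\new\ge p_{12}^+/p_{12}^-$ by
Proposition~\ref{prop:spectrum}.

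Conversely, let $\kappa_\new=\kappa_g$. By~\eqref{eq:final}, the left inequality
in~\eqref{eq:system} is tight for $z$ at some pair $(i,j)$. As $h/c$ enters $z$
with a positive coefficient, it is tight for $h/c$ too, which means that
$p_{ij}^+/L=p_{ij}^-/\ell$. Both sides then equal $e_i+e_j$, so the pair $(i,j)$
attains both $L$ and $\ell$. Attaining $L$ forces $i=1$, and attaining $\ell$
forces $j=i+1$.
\end{remark}

\section{Application to truncated singular value decomposition}\label{sec:svd}
In this section, we take $\Sigma_{xx}=\bI_{d_x}$, $\Sigma_{yy}=\bI_{d_y}$, and
$\Sigma_{xy}=\bA$. Problem~\eqref{eq:problem} then asks for the $m$ leading pairs
of singular vectors of $\bA$. The metric~\eqref{eq:left} becomes the Euclidean
metric, and~\eqref{eq:new} becomes the right preconditioned metric
of~\cite[\S5]{GPY}, where $(d_x,d_y,m)$ is written $(m,n,p)$. We thus
obtain~\cite[Proposition~5.1]{GPY} with no restriction on~$\delta$.

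\begin{corollary}\label{cor:svd}
Let the singular values of $\bA$ satisfy $\sigma_1>\dots>\sigma_{m+1}$, and let
$\delta>0$. At the leading singular vectors, the condition number
$\kappa_{\mathrm e}$ under the Euclidean metric is given by~\eqref{eq:kg}, the
condition number $\kappa_\new$ is given by~\eqref{eq:knew}, and
$\kappa_\new\le\kappa_{\mathrm e}$. The inequality is strict unless
$\kappa_{\mathrm e}=p_{12}^+/p_{12}^-$.
\end{corollary}
\begin{proof}
This is a special case of Theorem~\ref{thm:main} and Remark~\ref{rem:equality}.
\end{proof}

\section{Conclusions and future works}\label{sec:conclusion}
We have derived the condition number results of Gao, Peng, and Yuan for CCA and
the truncated SVD from one identity and one secant. The argument also explains the
improvement. Along the secant, the right preconditioner is a positive combination
of the unit weights $e$ and the weights $h$ of the diagonal Hessian blocks, and
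neither has a condition number above $\kappa_g$. Convexity does the rest, so
$\delta$ need not be small.

The identity~\eqref{eq:sum} reflects the fact that $\M$ has two factors. It would
be interesting to find a substitute for three or more factors, as in tensor
completion.

\appendix
\section{Computational details in Example~\ref{ex}}\label{app:example}
Here $h=(35,16,9,0)$, and $w=(37,20,15,0)$ for $\delta=144$. The quantities in
Proposition~\ref{prop:spectrum} are as follows.
\begin{center}\small
\begin{tabular}{lcccccc}
\toprule
$(i,j)$ & $(1,2)$ & $(1,3)$ & $(2,3)$ & $(1,4)$ & $(2,4)$ & $(3,4)$\\
\midrule
$p_{ij}^+$ & 99 & 80 & 49 & 42 & 20 & 12\\
$p_{ij}^-$ & 3 & 8 & 1 & 28 & 12 & 6\\
$e_i+e_j$ & 2 & 2 & 2 & 1 & 1 & 1\\
$h_i+h_j$ & 51 & 44 & 25 & 35 & 16 & 9\\
$w_i+w_j$ & 57 & 52 & 35 & 37 & 20 & 15\\
\bottomrule
\end{tabular}
\end{center}
For the weights $e$, $h$, and $w$, the values of $(\lambda_{\max},\lambda_{\min})$
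are $(99/2,1/2)$, $(49/25,1/25)$, and $(99/57,1/35)$, respectively. For $h$, which
is the limit as $\delta\to0$, both extremes are attained only at $(2,3)$. This
remains so for small $\delta$.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{proof}
We follow the usual analysis of the Armijo rule; cf.~\cite[Theorem~4.5.6]{AMS}. The
claim is immediate if $\lambda_{\min}=0$ or if some iterate is critical, so we
exclude these cases. Put $H:=\Hess_g f(x^*)$ and
$\underline s:=\min\{s_0,2\rho(1-a)/\lambda_{\max}\}$. We must show that, for
large~$t$,
\[
  r_t:=\frac{f(x^{(t)})-f(x^{(t+1)})}{f(x^{(t)})-f(x^*)}
  \ge2a\underline s\lambda_{\min}.
\]
Suppose that this fails along a subsequence. Write $\grad f(x^{(t)})=\nu_tu_t$ with
$\nu_t>0$ and $\|u_t\|=1$. After passing to a further subsequence, $u_t\to u$ and
the stepsizes $s^{(t)}$ converge to some $s^*$. Since $\nu_t\to0$, Taylor's theorem
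and~\eqref{eq:rayleigh} give, uniformly in $s\in(0,s_0]$,
\[
  f(x^{(t)})-f\big(\mathrm{R}_{x^{(t)}}(-s\nu_tu_t)\big)
  =s\nu_t^2\big(1-\tfrac s2(q(u)+o(1))\big).
\]
The step $s^{(t)}$ was accepted, so $1-s^*q(u)/2\ge a$. Either $s^{(t)}=s_0$ or the
step $s^{(t)}/\rho$ was rejected, so $s^*\ge\underline s$.

In a chart centered at $x^*$, we have $\grad f(y)=Hy+o(\|y\|)$ and
$f(y)-f(x^*)=\frac12g(y,Hy)+o(\|y\|^2)$. Hence
$f(x^{(t)})-f(x^*)=\frac12\nu_t^2\,(g(u,H^{-1}u)+o(1))$, and
\[
  \lim r_t=\frac{2s^*(1-s^*q(u)/2)}{g(u,H^{-1}u)}\ge2a\underline s\lambda_{\min}.
\]
Equality would require $s^*=\underline s$, $Hu=\lambda_{\min}u$, and
$\underline s\lambda_{\min}/2=1-a$. This is impossible, since
$\underline s\lambda_{\min}/2\le\rho(1-a)<1-a$. The inequality is therefore strict,
which contradicts the choice of the subsequence.
\end{proof}

\end{document}
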